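# Sharp coverage rates of the MLFriends nested sampling region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sampling needs new points from the prior restricted to a likelihood contour. MLFriends proposes them from balls around the $K$ live points, with a radius calibrated in $m$ bootstrap rounds. For independent uniform live points, Buchner (2026) argued heuristically that the expected uncovered fraction of the contour is at most $(\frac13Km)^{-3/2}$. We determine the true rates in this model. For a fixed norm, dimension and $m$, the supremum over all contours is asymptotic to $[(1-(1-1/e)^m)K]^{-1}$, and the infimum has order $K^{-e/(e-1)}$. For a fixed contour with an interior cone condition in dimension $d\ge2$, the Euclidean metric and $m=K^{o(1)}$, we derive an asymptotically exact formula. The resulting exponent of $1/K$ is $1+\frac1{(e-1)d}$ for a cube and $1+\frac{d-1}{(e-1)d}$ for a smooth boundary. In this regime the heuristic bound fails for large $K$ on the cube in every dimension $d\ge2$, and on every convex contour in dimensions 2 to 7. It also fails there when the metric is learned from the sample covariance.

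**Keywords:** Nested sampling, Monte Carlo algorithms, random coverage

## 1 Introduction

Nested sampling (Skilling 2006) is widely used to compute marginal likelihoods of physical models. It writes the marginal likelihood as $Z=\int_0^1\mathcal L(X)\,dX$, where $X$ is the prior mass inside a likelihood contour. A population of live points moves through these contours. In each iteration the worst point is removed, and a new one is drawn from the prior inside the contour that it defines. The classical theory (Chopin and Robert 2010) takes this likelihood-restricted prior sampling to be exact.

Region-based samplers (Mukherjee et al. 2006; Feroz and Hobson 2008) estimate the contour from the live points and apply rejection sampling inside the estimate. Their error is the part of the contour that the estimate leaves out. MLFriends (Buchner 2016, 2019) uses a union of balls with a bootstrapped radius. Buchner (2026) proposed the bound
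$$P^{\rm missed}\le\left(\tfrac13Km\right)^{-3/2}\tag{1}$$
for its expected uncovered fraction. That derivation is explicitly heuristic. It treats nearest-neighbour distances and bootstrap rounds as independent, and it regards boundary effects as conservative. Rigorous bounds in terms of $K$, $m$ and the geometry were left open.

Unions of balls are a classical support estimator (Devroye and Wise 1980), and Baíllo et al. (2000) studied the probability that a new point falls outside them. Penrose (2003) and Penrose and Yang (2023) showed how the faces of a cube or polytope determine the largest nearest-neighbour distance. The closest rigorous work is by Higgs et al. (2024). They found limit laws for the radius at which one uniform sample covers a second, independent one, in smooth domains and polygons. This is essentially the radius of a single bootstrap round, and we follow their use of Poisson approximation. To obtain $P^{\rm missed}$, we must also treat many rounds on the same points, and control the radius on the rare event that a new point lies in a large gap.

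In this work, we show how far eq. (1) must be weakened and how far it can be improved. The table gives the exponent $\nu$ in $P^{\rm missed}=K^{-\nu+o(1)}$ for independent uniform live points, the Euclidean metric, and fixed $m$ and $d\ge2$.

| Contour | $\nu$ | $d=2$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| Worst contour for each $K$ | $1$ | 1 | 1 | 1 |
| Cube | $1+\frac1{(e-1)d}$ | 1.291 | 1.116 | 1.058 |
| Smooth boundary (no fixed convex contour has larger $\nu$) | $1+\frac{d-1}{(e-1)d}$ | 1.291 | 1.466 | 1.524 |
| Best contour for each $K$ | $1+\frac1{e-1}$ | 1.582 | 1.582 | 1.582 |

Section 2 sets up the model. Section 3 proves bounds that hold for every contour, and Section 4 derives exact asymptotics for regular contours. Section 5 transfers these rates to complete runs whose contours all have the same shape. Section 6 discusses implications and limitations.

## 2 Preliminaries

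### 2.1 Assumptions

The prior is uniform. A *contour* is a bounded Borel set $\Omega\subset\mathbb R^d$ of positive volume, and $\mu$ is the uniform distribution on it. The uncovered fraction is unchanged by translating and scaling $\Omega$, so every example below can be placed inside the unit cube.

Distances come from a fixed norm unless stated otherwise. We write $B(x,r)$ for an open ball and $V_d$ for the volume of the Euclidean unit ball. Throughout,
$$q=e^{-1},\qquad p=1-q,\qquad \alpha=\frac1p=\frac e{e-1}\approx1.582 .$$

### 2.2 The MLFriends algorithm

Let $S=\{\theta^1,\dots,\theta^K\}$ be the live points, with $K\ge2$. In each round $b=1,\dots,m$, we draw $K$ indices uniformly with replacement, independently of everything else. The selected points form the training set $T_b$, and the others form the validation set $U_b$. The radius and the proposal region are
$$r_{\max}=\max_{b\le m}\ \max_{y\in U_b}\operatorname{dist}(y,T_b),\qquad \Omega_P=\{x:\operatorname{dist}(x,S)<r_{\max}\},$$
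where an empty maximum is zero. By the *learned metric* we mean the Mahalanobis distance of the sample covariance of $S$, for $K>d$.

### 2.3 Binomial point process

As in Buchner (2026), the live points are independent with law $\mu$. With a further independent test point $\theta^0\sim\mu$,
$$P^{\rm missed}=E\,\mu(\Omega\setminus\Omega_P)=\Pr\{\operatorname{dist}(\theta^0,S)\ge r_{\max}\}.$$
Put $v(x,r)=\mu(B(x,r))$ and define
$$I_\beta(r)=\int e^{-\beta Kv(x,r)}\,d\mu(x),\qquad M(r)=I_1(r),\qquad \Lambda(r)=qKm\,I_p(r).$$
Informally, $M(r)$ is the mass left uncovered at radius $r$, and $\Lambda(r)$ is the expected number of validation failures at that radius. Jensen's inequality links the two:
$$M(r)\ge\left(\frac{\Lambda(r)}{qKm}\right)^{\alpha}.\tag{2}$$

**Lemma 2.1.** *Let $p_K=1-(1-1/K)^K$.*

*(a) The probability $a_j$ that $j$ given indices all appear in a round satisfies $a_j\le p_K^j$. For fixed $j$, $a_j\to p^j$ as $K\to\infty$.*

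*(b) Let the live points be i.i.d. from a law that gives a set $F$ probability at least $u$. Then $\Pr\{T_b\cap F=\emptyset\}\le e^{-pKu}$. The same bound holds for $\Pr\{\theta^i\in U_b,\ T_b\cap F=\emptyset\mid\theta^i\}$.*

*Proof.* (a) Conditioning on the absence of index $j$ amounts to redrawing its occurrences among the other indices. This can only help the indices $1,\dots,j-1$ to appear, so $a_j\le p_Ka_{j-1}$. The limit follows from $a_j=\sum_i(-1)^i\binom ji(1-i/K)^K$.

(b) Any $k$ given indices are all absent with probability $(1-k/K)^K\le e^{-k}$. Averaging over the binomial number of live points in $F$ gives the bounds $(1-pu)^K$ and $e^{-1}(1-pu)^{K-1}$. Both are at most $e^{-pKu}$. ∎

## 3 Covering arbitrary contours

We begin with the worst case. The upper bound adapts the rank argument of conformal prediction (Vovk et al. 2005).

**Theorem 3.1.** *For every $d\ge1$, every fixed norm, $K\ge2$ and $m\ge1$,*
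$$\frac1{K+1}\le\sup_\Omega P^{\rm missed}\le\frac1{(K+1)(1-p_K^m)}.$$
*For fixed $m$, $(K+1)\sup_\Omega P^{\rm missed}\to1/(1-p^m)$ as $K\to\infty$.*

*Proof.* **Upper bound.** Let $\delta_i$ be the distance from $\theta^i$ to its nearest neighbour among $\theta^0,\dots,\theta^K$. Order the points by decreasing $\delta_i$, breaking ties at random. By exchangeability, the number $j$ of points ahead of $\theta^0$ is uniform on $\{0,\dots,K\}$.

If one of these points, $\theta^i$, belongs to some $U_b$, then
$$r_{\max}\ge\operatorname{dist}(\theta^i,T_b)\ge\delta_i\ge\delta_0 .$$
Almost surely $\delta_0$ differs from every distance between two live points. Hence $r_{\max}>\delta_0$, and $\theta^0$ is covered. A miss therefore requires all $j$ points to lie in all $m$ training sets. This gives $P^{\rm missed}\le(K+1)^{-1}\sum_ja_j^m$, and Lemma 2.1(a) applies.

**Lower bound.** Take a unit vector $u$, a number $A\ge10$, and
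$$\Omega_{n,A}=\bigcup_{k=1}^nB(A^ku,1).$$
As $n\to\infty$, the $K+1$ points lie in different balls with probability tending to one. Condition on this event. The number $j$ of live points in later balls than $\theta^0$ is uniform on $\{0,\dots,K\}$.

If $\theta^0$ is in ball $k$, its distance from $S$ is at least $(A-3)A^{k-1}$. The live points in earlier balls are within $3A^{k-1}$ of each other. So $\theta^0$ is missed whenever every training set contains the $j$ later points and at least one other point.

In one round this has a probability $a_j'$ with $a_0'=1$ and $0\le a_j-a_j'\le(j/K)^K$. Thus $\sup_\Omega P^{\rm missed}\ge(K+1)^{-1}\sum_j(a_j')^m$. The term $j=0$ gives the stated lower bound. Fatou's lemma and the upper bound give the limit. ∎

For $K=1000$ and $m=20$, the worst case lies between $9.990\times10^{-4}$ and $9.992\times10^{-4}$. Eq. (1) gives $1.8\times10^{-6}$, which is more than 500 times smaller. The same contours also limit other region constructions.

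**Proposition 3.2.** *Consider any rule, possibly randomised, that builds a region from $S$. Let $C<\infty$ be a constant, which may depend on $K$ and $d$.*

*(a) If the region always lies within distance $C\operatorname{diam}(S)$ of $S$, then $\sup_\Omega P^{\rm missed}\ge1/(K+1)$.*

*(b) If this condition holds for the projections onto each coordinate axis, then $\sup_\Omega P^{\rm missed}\ge1-(K/(K+1))^d$. This applies to MLFriends with the learned metric, for every $m$.*

*Proof.* For (a), use $\Omega_{n,A}$ with $A\ge3C+10$. The test point is missed when $j=0$.

For (b), use the product of $d$ one-dimensional copies of this set. The coordinates are independent, and each forces a miss with probability tending to $1/(K+1)$ as $n\to\infty$.

In the learned metric, every live point is within $\sqrt K$ of the sample mean, so $r_{\max}\le2\sqrt K$. A Mahalanobis ball of this radius extends $2\sqrt K$ sample standard deviations along each axis. A standard deviation is at most the range, so $C=2\sqrt K$ suffices. ∎

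With a fixed norm, MLFriends is thus minimax among the rules in (a), up to the factor $1/(1-p_K^m)$. This factor is about $1.0001$ for $m=20$. Learning the metric raises the worst case to at least about $d/K$ when $K\gg d$.

We next show that no contour, even one chosen depending on $K$, gives an exponent above $\alpha$ for fixed $m$.

**Theorem 3.3.** *Let $n=9^d$. There is a $K_0(d)$ such that, for $K\ge K_0(d)$, $1\le m\le K$, every fixed norm and every contour in $\mathbb R^d$,*
$$P^{\rm missed}\ge\frac1{2e^4}\,(4nm)^{-2\alpha n}\,(16Km)^{-\alpha}.$$

*Proof.* A gap around the test point can isolate nearby live points and so increase $r_{\max}$. We prevent this by also emptying the sparse parts of its surroundings.

Put $s=\alpha\ln(4nm)$ and $\varepsilon=e^{-pns}/(8Km)$. Choose $K_0\ge16$ so that $ns\le\sqrt K$ and $\varepsilon\ge2e^{-p\sqrt K}$ whenever $K\ge K_0$ and $m\le K$. The function $I_p$ is continuous and decreases from $1$ to $e^{-pK}$, so we can fix $r$ with $I_p(r)=\varepsilon$. Let $G=\{x:v(x,r)\le K^{-1/2}\}$. Then $\int_Ge^{-pKv(x,r)}d\mu\ge\varepsilon/2$, and Jensen's inequality gives
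$$\int_Ge^{-Kv(x,r)}\,d\mu(x)\ge(\varepsilon/2)^\alpha=e^{-ns}(16Km)^{-\alpha}.\tag{3}$$

Fix $x\in G$. By comparing volumes, a maximal $r/2$-separated subset of $B(x,2r)$ has at most $n$ points. We can therefore partition $B(x,2r)\setminus B(x,r)$ into at most $n$ cells of diameter at most $r$. Call a cell *light* if its mass is at most $s/K$, and *heavy* otherwise.

Let $H$ be the union of $B(x,r)$ and the light cells. Then $\mu(H)\le v(x,r)+ns/K\le2K^{-1/2}\le\frac12$. Since $\ln(1-u)\ge-u-u^2$ on $[0,\frac12]$,
$$\Pr\{S\cap H=\emptyset\}\ge e^{-4-ns-Kv(x,r)}.\tag{4}$$
Condition on $S\cap H=\emptyset$. The live points are then i.i.d. outside $H$, with a density between 1 and 2 relative to $\mu$. We bound two events using Lemma 2.1(b).

The first event is that some heavy cell contains no training point in some round. Its probability is at most $nm\,e^{-ps}=\frac14$.

The second event is that, in some round, a validation point $y\notin B(x,2r)$ has no training point in $B(y,r)$. For such $y$ we have $\mu(B(y,r)\setminus H)\ge v(y,r)-ns/K$. The probability is therefore at most $2Km\,e^{pns}I_p(r)=\frac14$.

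If neither event occurs, then $r_{\max}\le r\le\operatorname{dist}(x,S)$. So $x$ is missed with probability at least half the right side of (4). Integrating over $G$ and using (3) finishes the proof. ∎

Corollary 4.6 below shows that the exponent $\alpha$ is attained.

## 4 Covering regular contours

In this section the contour is fixed and $K\to\infty$. We scale $\Omega$ to unit volume.

**Assumption 1 (Regular contour).** The norm is Euclidean, $d\ge2$ and $m=K^{o(1)}$. The contour is open and satisfies an interior cone condition: each of its points is the apex of a circular cone of fixed angle and fixed radius $r_0$ contained in $\Omega$. We also admit the flat torus $\mathbb R^d/\mathbb Z^d$, which has no boundary.

Bounded open convex sets and bounded Lipschitz domains satisfy the cone condition. Some statements below also cover the interval $(0,1)$ with $m=K^{o(1)}$, and say so.

The positive constants $c,C$ may change between occurrences but do not depend on $K$ or $m$. All estimates are for large $K$. Define
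$$\ell=\ln K,\qquad \eta=K^{-1/3},\qquad t(r)=KV_dr^d,\qquad r_\lambda=\inf\{r\ge0:\Lambda(r)\le\lambda\},$$
with $M(r_\lambda)=0$ if $r_\lambda=\infty$.

**Lemma 4.1.** *Under Assumption 1, or on the interval, the following hold.*

*(a) For $\ell^{-1}\le\lambda\le\ell^2$, we have $\Lambda(r_\lambda)=\lambda$ and $c\ell\le Kv(x,r_\lambda)\le t(r_\lambda)\le C\ell$ for all $x\in\Omega$. There is a constant $\kappa$ such that, for all $\lambda'\ge\lambda$,*
$$0\le t(r_\lambda)-t(r_{\lambda'})\le\kappa\ln\frac{\lambda'}\lambda,\qquad 1\le\frac{M(r_{\lambda'})}{M(r_\lambda)}\le\Big(\frac{\lambda'}\lambda\Big)^\kappa.\tag{5}$$

*(b) For small $r$ and $x,y\in\Omega$,*
$$\mu\big(B(x,r)\,\triangle\,B(y,r)\big)\ge c\,r^{d-1}\min(|x-y|,r).$$

*Proof.* (a) Let $c_0$ be the fraction of all directions that lie in the cone. For $r'\le r\le r_0$,
$$c_0\,[t(r)-t(r')]\le K[v(x,r)-v(x,r')]\le t(r)-t(r').$$
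Taking $r'=0$ gives $qKm\,e^{-pt(r)}\le\Lambda(r)\le qKm\,e^{-pc_0t(r)}$, which implies the first claims. In general we obtain $\Lambda(r)\le\Lambda(r')e^{-pc_0[t(r)-t(r')]}$ and $M(r')\le M(r)e^{t(r)-t(r')}$. These give (5) with $\kappa=\alpha/c_0$.

(b) See Appendix A.1. ∎

By (2), $M(r_1)\ge K^{-\alpha-o(1)}$. Events of probability $O(K^{-2})$ are therefore negligible relative to $M(r_1)$.

To obtain spatial independence, we enclose the algorithm between two Poisson versions. A *Poisson model* is a homogeneous Poisson process on $\Omega$ with independent marks, where the marks specify subsets $S,T_b,U_b$ with the following properties:

- $U_b\subseteq S$ and $U_b\cap T_b=\emptyset$.
- The intensities of $S$, $T_b$, $U_b$ and $T_{b'}\setminus T_b$ (for $b'\ne b$) are $K$, $pK$, $qK$ and $pqK$, each up to a factor $1+O(\eta)$.

In such a model, put $D=\operatorname{dist}(\theta^0,S)$ and $R=\max_b\max_{y\in U_b}\operatorname{dist}(y,T_b)$.

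**Lemma 4.2.** *Under Assumption 1, or on the interval, there are two Poisson models, labelled $\pm$, and numbers $\gamma^\pm=1+O(\eta)$ with*
$$\Pr\{D^+\ge\gamma^+R^+\}-O(K^{-2})\le P^{\rm missed}\le\Pr\{D^-\ge\gamma^-R^-\}+O(K^{-2}).$$
*This also holds for the learned metric if $\Omega\subset\mathbb R^d$ and the covariance of $\mu$ is a multiple of the identity.*

*Proof.* Extend the live points to an infinite i.i.d. sequence. Give each pair $(i,b)$ an independent unit-rate Poisson clock, with first ring at time $E_{ib}$. Generate round $b$ from the labels of the first $K$ rings among the clocks $i\le K$. If $\tau_b$ is the time of the last of these rings, then $T_b=\{\theta^i:i\le K,\ E_{ib}\le\tau_b\}$.

Let $N^-$ and $N^+-N^-$ be further independent Poisson variables with means $K(1-\eta)$ and $2K\eta$. Define $S^\pm=\{\theta^i:1\le i\le N^\pm\}$ and
$$U_b^\pm=\{\theta^i\in S^\pm:E_{ib}>1\mp\eta\},\qquad T_b^\pm=\{\theta^i\in S^\mp:E_{ib}\le1\mp\eta\}.$$
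Both choices of sign give Poisson models.

Each $\tau_b$ is distributed as an average of $K$ independent standard exponential variables. By Chernoff bounds, $N^-\le K\le N^+$ and $\max_b|\tau_b-1|\le\eta$ hold except with probability $O(me^{-cK\eta^2})$. On this event $S^-\subseteq S\subseteq S^+$, $U_b^-\subseteq U_b\subseteq U_b^+$ and $T_b^+\subseteq T_b\subseteq T_b^-$. Hence $R^-\le r_{\max}\le R^+$, which proves the claim with $\gamma^\pm=1$.

For the learned metric, Hoeffding's inequality puts the sample covariance within $\eta$ of the true covariance, except with probability $O(e^{-cK\eta^2})$. All Mahalanobis distances then equal a common multiple of the Euclidean ones, up to factors $1+O(\eta)$. We absorb these factors into $\gamma^\pm$. ∎

We now work in either Poisson model. The sets whose void probabilities we compute have volume $O(\ell/K)$, and $\eta\ell\to0$. The errors in the intensities thus change these probabilities only by factors $1+o(1)$. We also use the Mecke formula (Last and Penrose 2017, Theorem 4.4). It states that an expected sum over tuples of distinct Poisson points equals the integral, against the intensity, of the expected summand with that tuple added to the process.

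Fix $r=r_\lambda$. Call $(b,y)$ a *failure* if $y\in U_b$ and $\operatorname{dist}(y,T_b)>r$. Let $W$ be the number of failures, so that $R\le r$ exactly when $W=0$.

Tile space by equal cubes with side between $r$ and $2r$, and let $W_Q$ count the failures with $y\in Q$. Let $W^x$ be the sum of $W_Q$ over the cubes at distance at least $3r$ from $x$. It is independent of the process inside $B(x,2r)$.

**Lemma 4.3.** *The following hold uniformly in $x\in\Omega$.*

*(a) Under Assumption 1, or on the interval, $\Pr\{W^x=0\}\le e^{-c\lambda}$ for $1\le\lambda\le\ell^2$.*

*(b) Under Assumption 1, $\Pr\{W^x=0\}\to e^{-\lambda}$ for each fixed $\lambda>0$.*

*Proof.* The Mecke formula and Lemma 4.1(a) give
$$EW=(1+o(1))\lambda,\qquad \max_QEW_Q\le K^{-c},\qquad E(W-W^x)\le K^{-c}.\tag{6}$$
Call two cubes adjacent if their distance is at most $2r$, and count each cube as adjacent to itself. Let $\Delta$ be the expected number of ordered pairs of distinct failures in adjacent cubes. Write $B_y=B(y,r)$ and $v(y)=v(y,r)$.

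Two failures $(b,y)$ and $(b,z)$ in the same round require $T_b$ to avoid $B_y\cup B_z$. This set has mass $\frac12[v(y)+v(z)+\mu(B_y\triangle B_z)]$. By Lemma 4.1(b) and the arithmetic–geometric mean inequality, such pairs contribute at most
$$CmK\int_\Omega e^{-pKv(y)}dy\cdot K\int_{\mathbb R^d}e^{-cKr^{d-1}|h|}\,dh\le C\lambda\,(Kr^d)^{1-d}.$$

Failures $(b,y)$ and $(b',z)$ in different rounds require $T_b$ to avoid $B_y$, and $T_{b'}\setminus T_b$ to avoid $B_z$. These two events are independent, and the second has probability at most $K^{-c}$. Including the case $y=z$, such pairs contribute at most $C\lambda m(1+Kr^d)K^{-c}$. Altogether,
$$\Delta\le C\lambda\,\ell^{1-d}.\tag{7}$$

(a) Sum over the cubes counted in $W^x$. The Cauchy–Schwarz inequality gives
$$\sum_Q\Pr\{W_Q>0\}\ge\frac{(EW^x)^2}{\sum_QEW_Q^2}\ge\frac{(EW^x)^2}{EW+\Delta}\ge c\lambda .$$
The cubes split into a bounded number of classes of pairwise non-adjacent cubes. Within a class the $W_Q$ are independent. One class carries a fixed fraction of the sum, which proves (a).

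(b) We use Theorem 1 of Arratia et al. (1989). Suppose each indicator $J_Q$ is independent of the family of indicators not adjacent to it. Then
$$\Big|\Pr\Big\{\sum_QJ_Q=0\Big\}-e^{-\sum_QEJ_Q}\Big|\le\sum_{Q\sim Q'}EJ_Q\,EJ_{Q'}+\sum_{Q\sim Q',\,Q\ne Q'}E[J_QJ_{Q'}],$$
where the sums run over ordered adjacent pairs. Take $J_Q=\mathbf 1\{W_Q>0\}$. The right side tends to zero by (6) and (7), because $d\ge2$. Also $0\le EW-\sum_QEJ_Q\le\Delta$. Hence $\Pr\{W=0\}\to e^{-\lambda}$, and the last bound in (6) transfers this limit to $W^x$. ∎

The next lemma shows that a gap at the test point leaves the limiting law of the radius unchanged.

**Lemma 4.4.** *Under Assumption 1, for fixed $\lambda,\lambda'>0$ and $\gamma=1+O(\eta)$,*
$$\Pr\{D\ge\gamma r_{\lambda'},\ R\le r_\lambda\}=(e^{-\lambda}+o(1))\,M(r_{\lambda'}).$$

*Proof.* Put $r=r_\lambda$ and $\rho=\gamma r_{\lambda'}$. By (5), $t(\rho)-t(r)=O(1)$, so $\rho/r\to1$. Let $F_x$ be the event that $S$ avoids $B(x,\rho)$. Then $\int\Pr(F_x)\,dx=(1+o(1))M(r_{\lambda'})$, and $F_x$ is independent of $W^x$. By Lemma 4.3(b), it suffices to show that
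$$\int_\Omega E\big[(W-W^x)\mathbf 1_{F_x}\big]\,dx=o(M(r)).\tag{8}$$

On $F_x$, a failure $(b,y)$ counted in $W-W^x$ satisfies $r/2\le|x-y|\le Cr$, because $U_b\subseteq S$. It also requires $T_b$ to avoid $B_y\setminus B(x,\rho)$. Replacing $\rho$ by $r$ changes the void probabilities by bounded factors. By the Mecke formula, the left side of (8) is therefore at most
$$CmK\iint_{r/2\le|x-y|\le Cr}\exp\{-Kv(x)-pK\mu(B_y\setminus B_x)\}\,dy\,dx .$$

The mass $\mu(B_y\setminus B_x)$ can be small, for example when the gap cuts off a corner. To handle this, we use the identity
$$v(x)+p\,\mu(B_y\setminus B_x)=\big(1-\tfrac p2\big)v(x)+\tfrac p2\,v(y)+\tfrac p2\,\mu(B_x\triangle B_y).$$
By Lemma 4.1(b), the integrand is then at most $K^{-c}(e^{-Kv(x)}+e^{-Kv(y)})$. The whole expression is at most $Cm\ell K^{-c}M(r)$, which proves (8). ∎

**Theorem 4.5.** *Under Assumption 1,*
$$P^{\rm missed}=(1+o(1))\int_0^\infty M(r_\lambda)\,e^{-\lambda}\,d\lambda\ \asymp\ M(r_1).\tag{9}$$
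*The same holds for the learned metric if $\Omega\subset\mathbb R^d$ has covariance proportional to the identity. On the interval, $P^{\rm missed}=O(M(r_1))$.*

*Proof.* By Lemma 4.2, it suffices to evaluate $\Pr\{D\ge\gamma R\}$ in a Poisson model, for $\gamma=1+O(\eta)$. Fix $0<\epsilon<1$ and an integer $A\ge1$. We split according to the size of $R$.

**Small radii.** Suppose $r_{k+1}<R\le r_k$ and $D\ge\gamma R$. Then $S$ avoids $B(\theta^0,\gamma r_{k+1})$, and $W^{\theta^0}=0$ at radius $r_k$. Given $\theta^0$, these two events are independent. We sum over integers $A\le k<\lfloor\ell^2\rfloor$ and bound $\Pr\{R\le r_{\lfloor\ell^2\rfloor}\}$ separately. Lemma 4.3(a) and (5) give
$$\Pr\{D\ge\gamma R,\ R\le r_A\}\le CM(r_1)\sum_{k\ge A}(k+1)^\kappa e^{-ck}+e^{-c\ell^2}.\tag{10}$$
Taking $A=1$ and adding $\Pr\{D\ge\gamma r_1\}=O(M(r_1))$ proves the claim for the interval.

**Large radii.** By Lemma 4.4, the contribution of $R>r_\epsilon$ is at most
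$$\Pr\{D\ge\gamma r_\epsilon,\ R>r_\epsilon\}=(1-e^{-\epsilon}+o(1))M(r_\epsilon)\le(\epsilon+o(1))M(r_1).$$

**Intermediate radii.** Divide $[\epsilon,A]$ into finitely many intervals $[\lambda,\lambda']$ with $\lambda'/\lambda\le1+\epsilon$. On $\{r_{\lambda'}<R\le r_\lambda\}$, the event $\{D\ge\gamma R\}$ lies between $\{D\ge\gamma r_\lambda\}$ and $\{D\ge\gamma r_{\lambda'}\}$. By Lemma 4.4, its contribution is $e^{-\lambda}-e^{-\lambda'}+o(1)$ times a number between $M(r_\lambda)$ and $M(r_{\lambda'})$. By (5), this agrees with the corresponding part of the integral in (9) to within a factor $(1+\epsilon)^\kappa+o(1)$.

Finally, (5) shows that the integral has order $M(r_1)$, and that its part outside $[\epsilon,A]$ is at most $M(r_1)(\epsilon+\int_A^\infty\lambda^\kappa e^{-\lambda}d\lambda)$. Let $K\to\infty$, and then $\epsilon\to0$ and $A\to\infty$. ∎

**Corollary 4.6.** *For fixed $d\ge1$, fixed $m$ and any fixed norm, $\inf_\Omega P^{\rm missed}\asymp K^{-\alpha}$.*

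*Proof.* The lower bound is Theorem 3.3. Additional rounds only enlarge the region, so we may take $m=1$ for the upper bound.

On the interval, with $t=t(r_1)$, we have $1=\Lambda(r_1)\ge qKe^{-pt}$. Direct integration gives $M(r_1)\le e^{-t}+2K^{-1}e^{-t/2}$, which is $O(K^{-\alpha})$ because $\alpha<2$. Theorem 4.5 settles the case $d=1$.

In higher dimensions, take $(0,1)\times(0,\delta)^{d-1}$ and let $\delta\to0$ with $K$ fixed. All distances converge to a common multiple of those on the interval. There $\operatorname{dist}(\theta^0,S)\ne r_{\max}$ almost surely, so $P^{\rm missed}$ converges to its value on the interval. ∎

We now evaluate (9) for particular shapes.

**Corollary 4.7.** *Under Assumption 1, the following hold.*

*(a) Every regular contour satisfies*
$$P^{\rm missed}\ge(1-o(1))\,\Gamma(1+\alpha)\,(Km/e)^{-\alpha},$$
*with asymptotic equality on the torus.*

*(b) For the cube, with $\zeta=(\ln K)^{d-1}/m$,*
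$$P^{\rm missed}\asymp\big(K(\ln K)^{d-1}\big)^{-1-\frac1{(e-1)d}}\ \min\big(\zeta,\sqrt\zeta\big)^{\alpha}.$$

*(c) For a domain of unit volume with $C^2$ boundary of area $\sigma$, and $d\ge3$,*
$$P^{\rm missed}\sim\Gamma(1+\alpha)\left(\frac{e-1}{Km}\right)^{\alpha}\left[\frac{V_{d-1}K^{1/d}}{\sigma}\left(\frac{2\alpha(d-1)\ln K}{d\,V_d}\right)^{1-1/d}\right]^{\alpha-1}.$$
*For $d=2$, the order is that in (b).*

*(d) Every convex contour satisfies $P^{\rm missed}\ge K^{-1-\frac{d-1}{(e-1)d}-o(1)}$.*

*(e) There is a convex contour with covariance proportional to the identity for which $P^{\rm missed}\ge K^{-1-5(d+2)^{-(d-1)/2}-o(1)}$.*

*Proof.* Write $t=t(r)$ and $w=KV_{d-1}r^{d-1}$. At $r=r_\lambda$ with $\lambda$ fixed, $w^d\asymp K\ell^{d-1}$. By (5), limits may be taken under the integral in (9).

(a) Insert (2) into (9). On the torus $v(x,r)$ does not depend on $x$, so (2) is an equality.

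(b) Take $r=r_1$ and put $z=w\exp(-2^{1-d}pt)$. Appendix A.2 shows that
$$I_\beta(r)\asymp\sum_{j=0}^dw^{j-d}\exp(-2^{j-d}\beta t)=w^{-d}\sum_{j=0}^dw^j(z/w)^{\alpha\beta2^{j-1}},\tag{11}$$
where term $j$ comes from the $j$-dimensional faces. The equation $\Lambda(r)=1$ thus gives
$$\sum_jw^{j-2^{j-1}}z^{2^{j-1}}\asymp\zeta=K^{o(1)}.$$
The term $j=1$ shows that $z\le C\zeta$. For $j\notin\{1,2\}$ the power of $w$ is negative, so these terms are $O(K^{-c})$. Hence $z+z^2\asymp\zeta$, that is, $z\asymp\min(\zeta,\sqrt\zeta)$.

For $\beta=1$, the power of $w$ in term $j$ of the last sum in (11) is $j-\alpha2^{j-1}$. Since $1<\alpha<2$, its unique maximum is at $j=1$. Therefore $M(r_1)\asymp w^{1-d-\alpha}z^\alpha$, as claimed.

(c) Appendix A.3 shows that
$$I_\beta(r)\sim e^{-\beta t}+\frac\sigma{\beta w}e^{-\beta t/2}.\tag{12}$$
At $r=r_\lambda$, the second term gives $e^{-pt/2}\le Cw/K$. For $\beta\in\{p,1\}$, the ratio of the first term to the second is then $O(w^2/K)$, which tends to zero when $d\ge3$. Consequently
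$$e^{-pt/2}\sim\frac{\lambda(e-1)w}{Km\sigma},\qquad t\sim2\alpha\Big(1-\frac1d\Big)\ell,\qquad M(r_\lambda)\sim\lambda^\alpha\Big(\frac{e-1}{Km}\Big)^\alpha\Big(\frac w\sigma\Big)^{\alpha-1}.$$
Substitute $w=V_{d-1}K^{1/d}(t/V_d)^{1-1/d}$ and integrate over $\lambda$. For $d=2$, eq. (12) has the order of (11) without the negligible term $j=0$.

(d) Take $r=r_1$. Let $F$ be the set of points of $\Omega$ within $r$ of the boundary, so that $\mu(F)\le Cr$. Let $\Lambda_F$ be the contribution of $F$ to $\Lambda(r)=1$. We claim that $\Lambda_F\ge c/\ell$.

This is clear if $\Lambda_F\ge\frac12$. Otherwise the interior contributes more than $\frac12$, so $qKm\,e^{-pt}>\frac12$. The points within $r/\ell$ of the boundary have mass at least $cr/\ell$, and a supporting hyperplane shows that they satisfy $Kv\le t/2+C$. Hence $\Lambda_F\ge c(Km)^{1/2}r/\ell\ge c/\ell$, because $d\ge2$.

Jensen's inequality on $F$ now gives
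$$M(r)\ge\mu(F)^{1-\alpha}\Big(\frac{\Lambda_F}{qKm}\Big)^\alpha\ge K^{(\alpha-1)/d-\alpha-o(1)}.$$

(e) Take the circular cone of Appendix A.4 and $r=r_1$. Its apex subtends a fraction $\omega\le\frac12(d+2)^{-(d-1)/2}$ of all directions. Outside a ball of radius $Cr$ around the apex, $Kv\ge0.16\,t$. This ball contributes $o(1)$ to $\Lambda(r)$ by Lemma 4.1(a). Therefore $\frac12\le qKm\,e^{-0.16pt}$, which gives $t\le10\ell$.

The points within $r/\ell$ of the apex have mass $K^{-1-o(1)}$ and satisfy $Kv\le\omega t+C$. Hence $M(r)\ge K^{-1-10\omega-o(1)}$. ∎

**Remark 1 (Comparison with the heuristic).** The exponent in (b) is below $3/2$ for all $d\ge2$. The exponent in (c) and (d) is below $3/2$ exactly when $d<2/(3-e)\approx7.1$. For large $K$, eq. (1) thus fails on every convex contour with $2\le d\le7$, and holds on smooth contours with $d\ge8$. For $d=10$, the convex contour in (e) has an exponent below $1.0001$.

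The exponent $\alpha$ is implicit in Buchner (2026), where $p$ is subsequently rounded to $2/3$. Part (a) confirms the unrounded exponent on the torus, but shows that this is the most favourable regular case. A boundary enlarges the radius, yet by (2) the enlargement never overcompensates for the sparser neighbourhoods.

**Remark 2 (Learned metric).** With the learned metric the algorithm is affinely equivariant, and affine maps preserve the cone condition. Theorem 4.5 therefore applies to every regular contour in $\mathbb R^d$ after whitening. In particular, (b) then holds for all parallelepipeds, and the exponents in (c), (d) and (e) are unchanged.

## 5 Connection to complete nested sampling runs

In an actual run, the live points need not stay independent and uniform. The rates above nevertheless measure how far such a run is from an exact one.

Consider $N$ iterations with $K+1$ live points. In each iteration, a Euclidean region is built from the $K$ survivors with fresh bootstrap draws. The *MLFriends run* samples the new point uniformly from the covered part of the contour, and aborts if that part is empty. The *exact run* builds its regions by the same rule but samples from the whole contour. Let $d_{\rm TV}$ be the total variation distance between the two records of all points and bootstrap draws.

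**Proposition 5.1.** *Let the prior be uniform on a set $\Omega\subset\mathbb R^d$, and let Assumption 1 hold. Suppose the likelihood has no plateaus and all its contours are scaled translates of $\Omega$. Then, for large $K$ and $N\le K^2$,*
$$\frac{N\,P^{\rm missed}}{2+40\,(N/K)\ln K}\le d_{\rm TV}\le N\,P^{\rm missed}.$$

*Proof.* Work in the exact run. Let $G_i$ be the uncovered fraction in iteration $i$, let $\xi_i$ indicate that the new point is uncovered, and put $Y=\sum_i\xi_i$.

On $\{Y=0\}$, the MLFriends law has density $\prod_i(1-G_i)^{-1}\ge1$ relative to the exact law. It gives no mass to $\{Y\ge1\}$. Hence $d_{\rm TV}=\Pr\{Y\ge1\}$. Given the current threshold, the survivors of the exact run are independent and uniform. Thus $EY=NP^{\rm missed}$, which proves the upper bound.

For the lower bound, put $u=20\ell/K$. Given the first training set of iteration $i$, consider the fraction $u$ of the contour that is farthest from it. If a validation point of that round falls there, then $G_i\le u$. By the bounded differences inequality, the round has at least $K/4$ validation points except with probability $e^{-cK}$. Therefore
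$$\Pr\{G_i>u\}\le(1-u)^{K/4}+e^{-cK}\le2K^{-5}.$$

For $i<j$ it follows that $E[\xi_i\xi_j]=E[\xi_iG_j]\le uE\xi_i+2K^{-5}$. Corollary 4.7(a) gives $P^{\rm missed}\ge K^{-2}$, so
$$EY^2\le(1+2Nu)EY+2N^2K^{-5}\le(2+2Nu)EY .$$
The claim follows from $\Pr\{Y\ge1\}\ge(EY)^2/EY^2$. ∎

The hyper-pyramid test likelihood of Buchner (2016) has cubic contours. For $N$ proportional to $K$ it gives
$$d_{\rm TV}=K^{-\frac1{(e-1)d}+o(1)},$$
whereas eq. (1) would imply $O(K^{-1/2})$.

## 6 Discussion

For a fixed norm and independent uniform live points, the bound that is valid for every contour is $1/[(K+1)(1-p_K^m)]$. It is essentially optimal, both for MLFriends and for any rule whose region stays within a fixed multiple of the sample diameter. With $m$ fixed, favourable geometry can raise the exponent from $1$ to $e/(e-1)$ and no further.

The results also separate the roles of $K$ and $m$, which enter eq. (1) only through their product. Beyond about 20 rounds, further bootstrapping has almost no effect on the worst case. On the cube, the gain is of order $m^{-\alpha/2}\approx m^{-0.79}$ as long as $m\le(\ln K)^{d-1}$.

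The analysis has four limitations. First, the extremal contours in Theorem 3.1 and Corollary 4.6 depend on $K$, and the constant in Theorem 3.3 is very small. Second, Section 4 is asymptotic at fixed dimension, with $m=K^{o(1)}$. Its rates may set in slowly, particularly where two exponents are close, as for smooth contours with $d=7$. Third, the learned metric here is the plain sample covariance, without the cluster co-centring used in implementations. Fourth, the lower bounds concern coverage and total variation. They do not imply a bias of the same size in the marginal likelihood, which also depends on the likelihood in the missed region.

## Appendix A Volume estimates

### A.1 Proof of Lemma 4.1(b)

Put $s=|x-y|>0$. If $s>2r$, the balls are disjoint and the cone condition suffices. So let $s\le2r$. On the interval, at least one end of the union of the two balls lies inside $(0,1)$, and it contributes a length of at least $\min(s,r)$.

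For $d\ge2$, let $u_0=(y-x)/s$. There is a $\delta\in(0,\frac12]$, depending only on $d$ and the cone angle, such that at least half of the unit directions $u$ of the cone at $x$ satisfy $|u\cdot u_0-s/(2r)|\ge\delta$. This holds because thin slabs meet the sphere in uniformly small measure.

For such $u$, the function $f(a)=|x+au-y|$ is 1-Lipschitz, and
$$|f(r)-r|=\frac{2rs\,|u\cdot u_0-s/(2r)|}{f(r)+r}\ge\frac{\delta s}2 .$$
If $f(r)>r$, the points $x+au$ with $r-\delta s/2<a<r$ lie in $B(x,r)\setminus B(y,r)$. If $f(r)<r$, those with $r<a<r+\delta s/2$ lie in $B(y,r)\setminus B(x,r)$. They belong to $\Omega$ when $2r\le r_0$. Integrating in polar coordinates gives a volume of at least $cr^{d-1}s$. ∎

### A.2 The cube

Let $r<\frac14$. Suppose $x$ is within $r$ of exactly $k$ facets, at distances $s_1,\dots,s_k$. After reflections and a permutation of coordinates, $B(x,r)\cap\Omega$ is a translate of $\{h:|h|<r,\ h_i>-s_i\text{ for }i\le k\}$.

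The part with $h_1,\dots,h_k>0$ has volume $2^{-k}V_dr^d$. The rest is covered by $k$ slabs, of volumes at most $V_{d-1}r^{d-1}s_i$. For each $i$, the rest also contains the part of the ball where $-s_i/2<h_i<0$ and the other $k-1$ constrained coordinates are positive. These parts are disjoint and have volumes at least $cr^{d-1}s_i$. Hence
$$cw\sum_is_i\le Kv(x,r)-2^{-k}t\le w\sum_is_i .$$
Since $wr\asymp t\to\infty$, integrating $e^{-\beta Kv}$ over these points gives order $w^{-k}\exp(-2^{-k}\beta t)$. Summing over $k=d-j$ proves (11).

### A.3 Smooth boundaries

This computation is standard; see Higgs et al. (2024, Section 3). Points farther than $r$ from the boundary contribute $(1+o(1))e^{-\beta t}$ to $I_\beta(r)$.

For a point at distance $s<r$ from the boundary, replacing the boundary by its tangent plane changes $v$ by $O(r^{d+1})=o(1/K)$. Thus
$$Kv(x,r)=\frac t2+w\int_0^s\Big(1-\frac{a^2}{r^2}\Big)^{(d-1)/2}da+o(1).$$
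The integral is at least $cs$, and it is asymptotic to $s$ when $s=o(r)$. The volume element of the boundary layer is $(\sigma+o(1))\,ds$. Substituting $s=s'/w$ and applying dominated convergence gives (12).

### A.4 An isotropic cone

Before scaling to unit volume, take
$$\Omega=\{(h,y)\in\mathbb R\times\mathbb R^{d-1}:0<h<1,\ |y|<h/\sqrt{d+1}\}.$$
The coordinate $h$ has density $d\,h^{d-1}$, and given $h$ the vector $y$ is uniform in a ball. It follows that the coordinates are uncorrelated, with common variance $d/[(d+1)^2(d+2)]$.

The half-angle $\phi$ at the apex satisfies $\sin^2\phi=1/(d+2)$. The corresponding spherical cap has area $\int_{|y|<\sin\phi}(1-|y|^2)^{-1/2}dy$. Rescaling $y$ shows that this is at most $\sin^{d-1}\phi$ times the area of a hemisphere. Therefore $\omega\le\frac12(d+2)^{-(d-1)/2}$.

Finally, take any $x_n\in\Omega$ and radii $\rho_n\to0$ with $|x_n|/\rho_n\to\infty$. Along a subsequence, $(\Omega-x_n)/\rho_n$ converges locally to the whole space, a half-space, or a wedge of opening angle $\pi/2-\phi\ge\pi/3$. The closure of the limit contains the origin, so the limit fills at least $\frac16$ of the unit ball. Since $\frac16>0.16$, there is a $C$ such that $Kv(x,r)\ge0.16\,t(r)$ for all small $r$ and all $x\in\Omega$ with $|x|\ge Cr$.
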